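# Round-Optimal Bayesian Inference with Batch Bayesian Quadrature via Rehearsal

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian quadrature gives up feedback in exchange for parallel likelihood evaluations. We determine how much feedback is needed to compute the posterior and the model evidence under a Gaussian process model of the log-likelihood. Let $H$ be the expected Kullback–Leibler divergence of the posterior from the prior. For every kernel, every prior and every sequential algorithm with $n$ evaluations, $O(1+H/\log 2M)$ batches of $Mn$ points match the sequential Bayes risk, up to a universal factor and any fixed additive error. The number of batches does not depend on $n$, and it depends on the kernel and the dimension only through $H$. It is optimal in the worst case when $M\ge H$, and optimal up to a factor $\log H$ otherwise. With a second-moment version of $H$, the dependence on the accuracy is polylogarithmic. The batches are obtained by running the sequential algorithm on draws from the surrogate. For square-root warping, two such batches match the root mean squared evidence error of every sequential algorithm within a factor of 3. Our main tool is a new decoupling inequality for adaptive observations of a Gaussian process.

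## 1 Introduction

Fitting and comparing simulator-based models requires two quantities, the posterior and the model evidence. When each likelihood evaluation runs an expensive simulation, both the number of evaluations and the number of sequential rounds matter.

Bayesian quadrature (BQ) reduces the first cost. It fits a warped Gaussian process (GP) to the likelihood and uses each observed value to place the next query [10, 17]. Batch BQ [24] addresses the second cost. Adachi et al. [1] made large batches practical with BASQ, which returns the posterior and the evidence together. Their theorem covers one iteration of an unwarped model. In that model the posterior variance does not depend on the observed values, so feedback plays no role. The basic question about batching is therefore left open: *how many batches are needed to do as well as the best sequential method?*

This paper answers the question for arbitrary kernels and priors. The answer is governed by the information gained from prior to posterior. This quantity is familiar from nested sampling, where it counts the e-folds by which the prior volume must be compressed [21]. We show that about this many rounds suffice to imitate any sequential algorithm, however long its chain of decisions.

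## 2 Background

**Warped Bayesian quadrature.** Let $\pi$ be a prior on a closed set $\mathcal X\subset\mathbb R^d$, and let $g\sim\mathcal{GP}(m,K)$ have continuous sample paths. Except in Theorem 3, the likelihood is $\ell=e^g$, as in [8, 13, 17]. The evidence and the posterior density with respect to $\pi$ are
$$Z=Z(g)=\int\ell\,d\pi,\qquad p_g=\ell/Z .$$
We assume $0<Z<\infty$ almost surely.

Given exact values on a finite set $X$, the process is again Gaussian, with covariance $C_X$ and variance $s_X^2(x)=C_X(x,x)$. These depend only on $X$, and the variance decreases as $X$ grows. The same conditioning formulas hold when $X$ is chosen adaptively.

**Sequential algorithms.** A sequential algorithm $\mathcal A$ with budget $n$ chooses each query as a measurable function of an independent random seed and the earlier values of $g$. It returns a density $\hat p$ and a number $\hat Z>0$. Its *transcript* $T$ consists of the seed and the values, and its *design* $X_{\mathcal A}(g)$ is the set of queried points. This covers Monte Carlo methods with a fixed budget, every acquisition rule, and optimal non-myopic policies.

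**Loss.** Write $h^2(p,q)=1-\int\sqrt{pq}$ for the squared Hellinger distance. For positive numbers, put
$$h^2(\hat Z,Z)=1-\frac{2\sqrt{\hat ZZ}}{\hat Z+Z}.$$
This is the same distance between exponential laws with rates $\hat Z$ and $Z$. For small errors it is about $\frac18\log^2(\hat Z/Z)$. We measure both errors together by
$$\mathcal L=\frac{\int\big(\sqrt{\hat Z\hat p}-\sqrt{Zp_g}\big)^2d\pi}{\hat Z+Z}=1-\big(1-h^2(\hat p,p_g)\big)\big(1-h^2(\hat Z,Z)\big).$$
Thus $\mathcal L$ lies between the maximum and the sum of the two squared errors. The *risk* is $\mathbb E\mathcal L$, averaged over $g$ and all seeds. We also use the relative error
$$\rho(\hat Z,Z)=\frac{|\hat Z-Z|}{\hat Z+Z}=\tanh\Big(\tfrac12\big|\log(\hat Z/Z)\big|\Big),$$
which is a metric.

**Information.** Define
$$H=\mathbb E\int p_g\log p_g\,d\pi,\qquad H_2=\log\mathbb E\int p_g^2\,d\pi\ \ge H .$$
Both are typically small compared with $n$. For example, let $\pi$ be uniform on $[0,1]^d$, and suppose $|g(x)-g(x')|\le G\|x-x'\|_\infty^\beta$ for a random $G\ge1$. Then $g$ is within 1 of its maximum on a cube of side $G^{-1/\beta}$. Hence $p_g\le eG^{d/\beta}$ and $H_2\le1+\log\mathbb EG^{d/\beta}$. This is logarithmic in the amplitude and the inverse lengthscale of the kernel.

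## 3 Related works

**Bayesian quadrature.** The survey [16] describes the present theory. Adaptivity does not help for linear problems under Gaussian measures [25], but warping destroys linearity. Kanagawa and Hennig [14] proved convergence rates for a class of adaptive rules. Minimax rates for normalising constants of smooth functions are studied in [7, 12], and batch designs are developed in [1, 13, 24]. To our knowledge, no earlier result bounds the number of batches needed to compete with an arbitrary sequential method for a warped GP.

**Batches from simulation.** Choosing a batch by simulating a sequential policy is an established idea in Bayesian optimisation. It appears as simulation matching [3], fantasised observations [22] and the randomised kriging believer [23]. Our procedure belongs to this family, and our contribution is its analysis. Batch counts for kernel bandits, such as those in [15], concern minimax regret over a function class. Our benchmark is any given algorithm under any given GP.

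**Adaptivity gaps.** In stochastic probing, following a randomly drawn path of a decision tree is competitive for submodular objectives of independent variables [5, 11]. Few rounds suffice for submodular covering problems [2, 9]. These results do not apply here, because variance reduction in a GP need not be submodular. We use log-concavity instead. The idea of charging progress against a finite amount of mutual information comes from Russo and Van Roy [20].

## 4 Proposed Method: Rehearsal

### 4.1 General idea

**Rehearsing a sequential algorithm.** A *rehearsal* draws a function from the current GP posterior and runs $\mathcal A$ on it from an empty history. It costs no likelihood evaluations. The points requested in $M$ independent rehearsals form the next batch.

**Why few batches suffice.** A rehearsal may leave the path of the true run after its first query, so we do not try to recover that path. Instead, we track a hypothetical sample $\theta$ from the true posterior. We show that a batch either makes progress at $\theta$ comparable to that of the true run, or reveals about $\log 2M$ nats of information about $\theta$. All of $g$ contains at most $H$ such nats. The reason for this dichotomy is that $p_g(\theta)$ is a log-concave function of $g$, even when it is highly multimodal in $\theta$.

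**Summary of contribution.** Theorem 1 bounds the number of batches needed to match any sequential algorithm, and Theorem 2 gives the matching lower bound. Theorem 3 treats other warpings, including the one used in BASQ. Theorem 4 is the decoupling inequality behind the dichotomy.

### 4.2 Algorithm

> **Algorithm 1: Batch Bayesian quadrature via rehearsal**
>
> **Input:** GP model, prior $\pi$, algorithm $\mathcal A$ with budget $n$, integers $M,R\ge1$.
>
> 1. Set $S_0=\emptyset$ and $(m_0,C_0)=(m,K)$.
> 2. For $t=0,\dots,R-1$:
>    - Draw independent $g_1,\dots,g_M\sim\mathcal{GP}(m_t,C_t)$.
>    - Run $\mathcal A$ on each draw with a fresh seed, and set $U=\bigcup_iX_{\mathcal A}(g_i)$.
>    - Evaluate the true $g$ on $U$ in parallel.
>    - Set $S_{t+1}=S_t\cup U$ and compute the posterior $(m_{t+1},C_{t+1})$.
> 3. **Return** $\hat p=p_{m_R}$ and $\hat Z=Z(m_R)$.

Each draw is needed only at the requested points, where it can be generated one value at a time. Selecting all the batches therefore takes $RM$ runs of $\mathcal A$ and $O((RMn)^3)$ operations of linear algebra. We write $\mathcal F_t$ for the $\sigma$-field generated by the first $t$ batches and their values, and $s_t=s_{S_t}$.

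## 5 Convergence analysis

Below, $C$ and $c$ are positive universal constants. All proofs are in Appendix A.

**Theorem 1.** *Let $\mathcal A$ have risk at most $\varepsilon\in(0,\frac12]$.*

*(a) For all $M$ and $R$, Algorithm 1 satisfies*
$$\mathbb E\mathcal L\le C\varepsilon+\frac CR\Big(1+\frac H{\log2M}\Big).$$

*(b) Its risk is at most $C\varepsilon$ whenever*
$$R\ge C\Big(1+\frac{H_2+\log(1/\varepsilon)}{\log2M}\Big)\log\frac1\varepsilon .$$

*(c) For $R$ as in (b), run one more batch and set*
$$\tilde Z=Z(m_R)\exp\int_{\{s_R\le1\}}(m_{R+1}-m_R)\,p_{m_R}\,d\pi .$$
*If $\hat Z_{\mathcal A}$ is the evidence estimate of $\mathcal A$, then*
$$\mathbb E\rho(\tilde Z,Z)\le\mathbb E\rho(\hat Z_{\mathcal A},Z)+C\varepsilon .$$

With $M=1$ and $P\le n$ workers, the time spent on the likelihood is $R\lceil n/P\rceil$ in place of $n$. So the speed-up is linear in $P$, up to the factor $R$.

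Part (c) matters because the evidence is often estimated more accurately than the posterior. It matches the sequential evidence error with constant 1, up to a term of the order of the *squared* joint error.

The next theorem shows that no batch method has a better general guarantee.

**Theorem 2.** *Let $H_0\ge1$, $\varepsilon>0$ and integers $M,R\ge1$ be given. There exist a finite $\mathcal X$, a prior, a GP with $H\le H_0$, and a sequential algorithm with some budget $n$ and risk at most $\varepsilon$, with the following property. Every algorithm using $R$ batches of at most $Mn$ points has risk at least*
$$c\,\min\Big\{1,\frac{H_0}{R\log(2MR)}\Big\}.$$

For $M\ge R$ and $H_0\ge\log2M$, this matches Theorem 1(a) in all three parameters. Now fix a small target risk and let $\mathcal A$ have negligible risk. For $M\ge H$, the worst-case number of batches is
$$\Theta\big(1+H/\log2M\big).$$
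For $M=1$ and large $H$, it lies between $\Omega(H/\log H)$ and $O(H)$.

We next consider $\ell=\varphi(g)$, where $\varphi=\varphi_1+\dots+\varphi_J$ and each $\varphi_j:\mathbb R\to[0,\infty)$ is both convex and log-concave. Examples are the exponential, the softplus, and the square-root model of [1, 10],
$$\varphi(u)=\alpha+\tfrac12u_+^2+\tfrac12u_-^2,\qquad\alpha\ge0 .$$
As in [1, 10, 14], the latent values $g(x)$ are treated as observed. This is automatic for injective $\varphi$, and it is a modelling convention for the square.

**Theorem 3.** *Let $\varphi$ be as above, let $\mathcal A$ be any sequential algorithm, and take $M=1$.*

*(a) After $R$ batches, return $(p_{g'},Z(g'))$ for one draw $g'\sim\mathcal{GP}(m_R,C_R)$. Choose either the posterior or the evidence as the target. Let $e_R$ and $e_{\mathcal A}$ be the values of $(\mathbb Eh^2)^{1/2}$ for that target under the two methods. Then*
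$$e_R\le2e_{\mathcal A}+\sqrt{60\bar H/R},\qquad\bar H=H+\log J+\tfrac12\log(2+\operatorname{Var}\log Z).$$

*(b) Suppose $\varphi(u)=\alpha+u^2/2$ and $\int(m(x)^2+K(x,x))\,d\pi<\infty$. Then two batches give*
$$\mathbb E\operatorname{Var}[Z\mid\mathcal F_2]\le9\,\mathbb E(\hat Z_{\mathcal A}-Z)^2 .$$

Part (a) also applies to competitors that estimate only one of the two targets. Part (b) concerns the integral variance, the criterion of [1], with no linearisation of the model.

Finally, we state the main tool. Equip $C(\mathcal X)$ with locally uniform convergence. Call a random variable $\omega$ a *log-concave readout* of $g$ if it has a jointly measurable conditional density $q(\omega\mid g)<\infty$ such that $-\log q(\omega\mid\cdot)$ is convex and lower semicontinuous for each $\omega$. For a fixed finite set $X$, let $\iota(X)$ be the mutual information between $\omega$ and $g|_X$.

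**Theorem 4 (decoupling).** *Let $\omega$ be a log-concave readout of $g$. Let $T$ and $X$ be the transcript and design of $\mathcal A$ on $g$. Let $U$ be the union of its designs on $M$ independent copies of $g$.*

*(a) If a measurable $\psi(\omega,X)\in[0,1]$ is nondecreasing in the set $X$, then*
$$\mathbb E\psi(\omega,X)\le5\,\mathbb E\psi(\omega,U)+\frac{63}{\log2M}\,\mathbb E\iota(U).$$

*(b) The conditional and unconditional laws of $\omega$ satisfy*
$$\mathbb E\,h^2(P_{\omega\mid T},P_\omega)\le30\,\mathbb E\iota(U).$$

Log-concavity cannot be dropped. Let one Gaussian coordinate select uniformly among $N$ other independent coordinates, and let $\omega$ be the sign of the selected one. Two adaptive queries reveal $\omega$, but a single rehearsal yields only $(\log2)/N$ nats.

## 6 Discussion

Under a GP model of the log-likelihood, the feedback needed for Bayesian inference is controlled by the prior-to-posterior information. Any sequential method can be converted into a batch method by simulation alone, with no batch acquisition function.

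The decoupling inequality also applies beyond quadrature. An almost surely unique maximiser of a GP on a finite set is a log-concave readout, since each outcome corresponds to a closed convex cone. Take $\psi=\mathbf 1\{\omega\in X\setminus S_t\}$ in the proof of Theorem 1(a). Then the probability that Algorithm 1 never queries the maximiser exceeds that of $\mathcal A$ by at most $(5+63\log|\mathcal X|/\log2M)/R$.

The results have limits. They concern Bayes risk under a fixed, correctly specified GP with exact evaluations. The constants in Theorem 1 are large, and we report no experiments. The lower bound uses a specially built kernel, so standard kernels may need fewer batches. We do not analyse the recombination batches of [1] themselves. Algorithm 1 uses up to $RMn$ evaluations in total, and we do not know whether $O(n)$ is possible with comparably few rounds.

## A Convergence analysis

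We use three classical facts.

- **(F1)** Marginals of log-concave functions on Euclidean space are log-concave [19].
- **(F2)** A probability measure with a log-concave density with respect to $\mathcal N(0,I)$ has covariance $\preceq I$ [6].
- **(F3)** For a standard normal $N$ and any $\mu$, the variable $|\mu+\sigma N|$ stochastically dominates $|\sigma N|$.

### A.1 Proof of Theorem 4

Let $\gamma$ be the law of $g$. Fix a value of $\omega$ with positive marginal density. Given this value, $g$ has law $\nu=F\gamma$, where $F$ is proportional to $q(\omega\mid\cdot)$.

For a finite set $X$, apply Gram–Schmidt in $L^2(\gamma)$ to the variables $g(x)-m(x)$, $x\in X$, omitting redundant ones. This gives a vector $y_X=(y_1,\dots,y_r)$ of affine functionals of $g$. Under $\gamma$ it is standard normal, and
$$g=m+\sum_iy_iu_i+g^\perp,$$
where the $u_i$ are fixed continuous functions and $g^\perp$ is independent of $y_X$. Under $\nu$, the density of $y_X$ with respect to $\mathcal N(0,I)$ is
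$$f_X(y)=\mathbb E_\gamma F\Big(m+\sum_iy_iu_i+g^\perp\Big).$$
Let $b_X$, $\Sigma_X$ and $\mathrm{KL}_X$ be the mean and covariance of this law and its divergence from $\mathcal N(0,I)$. Define
$$\kappa_X=\mathrm{KL}_X+\operatorname{tr}(I-\Sigma_X).$$
Reordering $X$ changes $y_X$ by an orthogonal map, so $\kappa_X$ depends only on $\omega$ and the set $X$.

**Lemma 1.**

*(i) $\kappa_\emptyset=0$, and $\kappa_X$ is nondecreasing in $X$.*

*(ii) For every $y\in\mathbb R^r$, $\ \log f_X(y)\le\kappa_X+\langle b_X,y\rangle-|b_X|^2$.*

*(iii) For fixed $X$, the average over $\omega$ satisfies $\mathbb E_\omega\kappa_X\le3\iota(X)$.*

Part (ii) is a Gaussian analogue of the known bound on the maximum of a log-concave density in terms of its entropy [4]. It holds at *every* $y$, including the atypical values that an adaptive algorithm may find.

*Proof.* Since $C(\mathcal X)$ is a separable Fréchet space, $-\log F$ is an increasing limit of maxima of finitely many continuous affine functionals. For each such maximum, the expectation defining $f_X$ is a finite-dimensional Gaussian integral. By (F1) and dominated convergence, $f_X$ is log-concave and bounded by the exponential of an affine function. In particular, all the quantities above are finite.

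(i) Enlarging $X$ appends coordinates to $y_X$. The divergence cannot decrease, and each new diagonal entry of $I-\Sigma_X$ is nonnegative by (F2).

(ii) Drop the subscript $X$ and assume $f(y)>0$. Let $Y$ have the law of $y_X$ under $\nu$, and put $Y_t=(1-t)Y+ty$ for $0<t<1$. In the identity $\int f\,d\mathcal N(0,I)=1$, substitute $v\mapsto(1-t)v+ty$ and use log-concavity:
$$1\ge(1-t)^rf(y)^t\;\mathbb E\Big[f(Y)^{-t}e^{(|Y|^2-|Y_t|^2)/2}\Big].$$
Jensen's inequality gives
$$0\ge r\log(1-t)+t\log f(y)-t\,\mathrm{KL}+\tfrac12\mathbb E\big(|Y|^2-|Y_t|^2\big).$$
Dividing by $t$ and letting $t\downarrow0$ yields
$$\log f(y)\le\mathrm{KL}+r+\langle b,y\rangle-\mathbb E|Y|^2 .$$
Now use $\mathbb E|Y|^2=\operatorname{tr}\Sigma+|b|^2$.

(iii) Averaging $\nu$ over $\omega$ gives $\gamma$. Hence $\mathbb E_\omega(\operatorname{tr}\Sigma_X+|b_X|^2)=r$, so that
$$\mathbb E_\omega\kappa_X=\iota(X)+\mathbb E_\omega|b_X|^2 .$$
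The variational formula for the divergence, with test function $\langle b_X,\cdot\rangle$, gives $|b_X|^2\le2\,\mathrm{KL}_X$. ∎

**A stopped likelihood ratio.** Keep $\omega$ fixed and run $\mathcal A$ on $g\sim\gamma$. Until we average over $\omega$, all expectations refer to this law.

Let $X_j$ be the first $j$ query points, and let $\mathcal G_j$ be generated by the seed and the first $j$ values. Then $X_{j+1}$ is $\mathcal G_j$-measurable. The likelihood ratio of $\nu$ to $\gamma$ on $\mathcal G_j$ is
$$L_j=\mathbb E[F\mid\mathcal G_j]=f_{X_j}(y_{X_j}).$$

Perform Gram–Schmidt in the order of the queries. Each new coordinate of $y$ is conditionally standard normal. The corresponding coordinate of $b$ depends only on the query points, so it is predictable. Therefore
$$\exp\big(2\langle b_{X_j},y_{X_j}\rangle-2|b_{X_j}|^2\big)$$
is a martingale with mean 1. By Lemma 1(ii), it dominates $L_j^2e^{-2\kappa_{X_j}}$.

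For $u>0$, let $\tau=\max\{j\le n:\kappa_{X_j}\le u\}$. This is a stopping time, because $\kappa_{X_j}$ is predictable and nondecreasing. Write $L=L_\tau$ and $\kappa=\kappa_{X_\tau}$. Optional stopping and Lemma 1(i) give
$$\mathbb EL=1,\qquad\mathbb E\big[L^2e^{-2\kappa}\big]\le1,\qquad0\le\kappa\le u,\qquad\mathbb E\kappa\le\mathbb E\kappa_{X_n}\le\mathbb E\kappa_U. \tag{1}$$

**Part (a).** Take $u=\frac14\log2M$. By (1) and convexity,
$$\mathbb E(Le^{-\kappa}-e^\kappa)^2\le\mathbb E\big[e^{2\kappa}-1\big]\le e^{2u}\,\mathbb E\kappa/u .$$
Hence $\mathbb E(L-e^{2\kappa})^2\le2M\,\mathbb E\kappa/u$. Since $e^{2\kappa}\le2M$ and $(z-2M)_+\le z^2/(8M)$ for all real $z$, we obtain
$$\mathbb E(L-4M)_+\le\mathbb E\kappa_U/(4u).$$

For $a\in[0,1]$, define the event
$$B=\{\kappa_{X_n}>u\}\cup\{\psi(\omega,X_n)>a\}.$$
It belongs to $\mathcal G_\tau$, since it contains $\{\tau<n\}$. Let $\beta$ be its probability under $\gamma$. Then
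$$\nu(B)=\mathbb E[L\mathbf 1_B]\le\min\{1,4M\beta\}+\mathbb E\kappa_U/(4u).$$
Moreover,
$$\min\{1,4M\beta\}\le5(1-e^{-M\beta})\le5\big(1-(1-\beta)^M\big).$$
The last bracket is the probability that $B$ occurs in at least one of the $M$ independent runs. In that case, monotonicity gives $\kappa_U>u$ or $\psi(\omega,U)>a$. By Markov's inequality,
$$\nu\big(\psi(\omega,X_n)>a\big)\le5\,\mathbb P\big(\psi(\omega,U)>a\big)+\frac{21}{\log2M}\,\mathbb E\kappa_U .$$
Integrate over $a$, average over $\omega$, and apply Lemma 1(iii), noting that $U$ is independent of $\omega$.

**Part (b).** Take $u=\frac12$ and $G=\{\tau=n\}$. Hölder's inequality and (1) give
$$1=\mathbb E\Big[(\sqrt Le^\kappa)^{2/3}(L^2e^{-2\kappa})^{1/3}\Big]\le\big(\mathbb E[\sqrt Le^\kappa]\big)^{2/3}.$$
Using this, then $ab\le(a^2+b^2)/2$ and $\mathbb EL=1$, we get
$$1-\mathbb E\sqrt{L_n}\le\mathbb E\big[\sqrt L\,(2e^\kappa-\mathbf 1_G)\big]-1\le\mathbb E\,\frac{(2e^\kappa-\mathbf 1_G)^2-1}2 .$$
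On $G$, the last integrand equals $2e^\kappa(e^\kappa-1)\le5\kappa$. Off $G$, it is at most $(4e-1)/2<5<10\kappa_{X_n}$. Thus $1-\mathbb E\sqrt{L_n}\le10\,\mathbb E\kappa_U$.

By Bayes' rule, the average of the left side over $\omega$ is $\mathbb Eh^2(P_{\omega\mid T},P_\omega)$. Lemma 1(iii) completes the proof. ∎

### A.2 Risk and posterior variance

The next lemma shows that the optimal risk is equivalent to the truncated GP variance at a posterior sample. We will apply it conditionally on the data.

**Lemma 2.** *Let $g$ be a GP with mean $m$ and variance $s^2$, and with $Z(g)<\infty$ almost surely. Put $v=\min\{1,s^2\}$ and $D=\mathbb E\int vp_g\,d\pi$.*

*(i) Every fixed estimate $(\hat p,\hat Z)$ satisfies $D\le214\,\mathbb E\mathcal L$.*

*(ii) $Z(m)<\infty$, and the estimate $(p_m,Z(m))$ satisfies $\mathbb E\mathcal L\le29D$.*

*(iii) With $\lambda=\int_{\{s\le1\}}(g-m)p_m\,d\pi$, we have $\mathbb E\rho(Z(m)e^\lambda,Z)\le57D$.*

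*Proof.* All integrals are with respect to $\pi$.

(i) Put $\hat\ell=\hat Z\hat p$ and $r^2=\int(\sqrt\ell-\sqrt{\hat\ell})^2/\hat Z$. The triangle inequality gives $Z\le(1+r)^2\hat Z$. With $Y=g-\log\hat\ell$ on $\{\hat p>0\}$, it follows that
$$\mathcal L\ge\frac{r^2}{1+(1+r)^2}\ge\frac{\min\{1,r^2\}}5\ge\frac15\int\min\{1,(e^{Y/2}-1)^2\}\,\hat p .$$
At each point, (F3) gives $|Y|\ge s$ with probability at least $0.317$. On that event, $|e^{Y/2}-1|\ge1-e^{-s/2}\ge0.39\sqrt v$. Hence $\int v\hat p\le105\,\mathbb E\mathcal L$.

Finally, $p_g\le2\hat p+2(\sqrt{p_g}-\sqrt{\hat p})^2$ gives $D\le2\int v\hat p+4\,\mathbb E\mathcal L$.

(ii) Put $\xi=g-m$. The law of $\xi$ is symmetric and $e^\xi+e^{-\xi}\ge2$, so $Z(m)<\infty$. Let $a=\int ve^m$ and $b=\int(1-v)e^m$.

The same symmetry gives $\int ve^g\ge a$ with probability at least $\frac12$. Also $\mathbb E\int(1-v)e^g\le e^{1/2}b$, so $\int(1-v)e^g\le7b$ with probability at least $\frac34$. Thus $\int vp_g\ge a/(a+7b)$ with probability at least $\frac14$, and
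$$\tilde D:=\int vp_m=\frac a{a+b}\le28D .$$
The loss of $(p_m,Z(m))$ satisfies
$$\mathcal L\le\int_{\{s\le1\}}(e^{\xi/2}-1)^2p_m+\int_{\{s>1\}}(p_m+p_g).$$
For $s\le1$ we have $\mathbb E(e^{\xi/2}-1)^2\le e^{s^2/2}-1\le s^2$. Therefore $\mathbb E\mathcal L\le\tilde D+D\le29D$.

(iii) The variable $\lambda$ is centred Gaussian with variance at most 1. Put $Z^\circ=\int\exp(m+\xi\mathbf 1_{\{s\le1\}})$. Jensen's inequality gives $Z^\circ\ge Z(m)e^\lambda$. Consequently,
$$\mathbb E\rho(Z(m)e^\lambda,Z^\circ)\le\mathbb E\log\frac{Z^\circ}{Z(m)}\le\frac{\mathbb EZ^\circ}{Z(m)}-1\le\int_{\{s\le1\}}vp_m ,$$
and
$$\rho(Z^\circ,Z)\le\int_{\{s>1\}}p_g+e^{-\lambda}\int_{\{s>1\}}p_m .$$
Since $\mathbb Ee^{-\lambda}\le2$, the triangle inequality gives the bound $D+2\tilde D\le57D$. ∎

We also need an elementary projection bound. Let $q$ be a random density and $\mathcal F$ a $\sigma$-field. Put $\bar q=\mathbb E[q\mid\mathcal F]$ and
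$$V(\mathcal F)=\mathbb E\big\|\sqrt q-\mathbb E[\sqrt q\mid\mathcal F]\big\|_2^2 .$$
Then every $\mathcal F$-measurable density $\hat q$ satisfies
$$\mathbb Eh^2(q,\bar q)\le V(\mathcal F)\le2\,\mathbb Eh^2(q,\hat q). \tag{2}$$
The first inequality follows from $\sqrt{\bar q}\ge\mathbb E[\sqrt q\mid\mathcal F]$. The second is the $L^2$ optimality of conditional expectation.

### A.3 Proof of Theorem 1

We may assume $H<\infty$. Given $g$, draw $\theta$ with density $p_g$, independently of all algorithmic randomness. The map
$$g\mapsto-\log p_g(\theta)=\log Z(g)-g(\theta)$$
is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. So $\theta$ is a log-concave readout.

Put $v_X=\min\{1,s_X^2\}$ and define
$$D_t=\mathbb Ev_{S_t}(\theta),\qquad D_{\mathcal A}=\mathbb Ev_{X_{\mathcal A}(g)}(\theta),\qquad I_t=I(\theta;g\mid\mathcal F_t).$$
Both $D_t$ and $I_t$ are nonincreasing, with $D_0\le1$ and $I_0\le H$. Lemma 2(i), applied given $T$, shows that $D_{\mathcal A}\le214\varepsilon$. Lemma 2(ii) shows that the risk after $t$ batches is at most $29D_t$.

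Given $\mathcal F_t$, the process $g$ is a GP, $\theta$ is still a log-concave readout, and the rehearsals are run on independent copies of $g$. Apply Theorem 4(a) conditionally, with
$$\psi(\theta,X)=v_{S_t}(\theta)-v_{S_t\cup X}(\theta).$$
By the chain rule, the expected information in the batch is $I_t-I_{t+1}$. Since $v_{S_t\cup X}\le v_X$, we get
$$D_t-D_{\mathcal A}\le5(D_t-D_{t+1})+\frac{63}{\log2M}(I_t-I_{t+1}).$$
Summing over $r$ consecutive batches gives
$$D_{t+r}\le214\varepsilon+\frac1r\Big(5D_t+\frac{63I_t}{\log2M}\Big). \tag{3}$$

**Part (a).** Take $t=0$ and $r=R$ in (3).

**Part (b).** We bound $I_t$ in terms of $D_t$, using a comparison of divergences in the spirit of [26]. Let $\bar p_t=\mathbb E[p_g\mid\mathcal F_t]$ and $\Delta=\mathbb Eh^2(p_g,\bar p_t)$. By (2) and Lemma 2(ii), $\Delta\le58D_t$.

The variable $z=\sqrt{\bar p_t(\theta)/p_g(\theta)}$ satisfies
$$\mathbb E(1-z)=\Delta,\qquad\mathbb E(1-z)^2=2\Delta,\qquad I_t=-2\,\mathbb E\log z .$$
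Given $\mathcal F_t$, the density of $\theta$ is $\bar p_t$. So the Cauchy–Schwarz inequality gives
$$\mathbb Ez^{-1}\le\big(\mathbb Ep_g(\theta)\big)^{1/2}\big(\mathbb E\bar p_t(\theta)^{-1}\big)^{1/2}=e^{H_2/2}.$$

For all $z>0$ and $N\ge1$,
$$z-1-\log z\le(1-z)^2\big(1+\log_+z^{-1}\big)\le(1-z)^2(1+\log N)+\frac1{Nz}.$$
For $z\ge1$, the left side is at most $(z-1)^2/2$, which proves the first step. For $z<1$, the first step follows by comparing power series in $1-z$, and the second uses $\log z^{-1}\le\log N+1/(Nz)$.

Taking $N=e^{H_2/2}/\varepsilon$, we obtain
$$I_t\le\big(6+2H_2+4\log(1/\varepsilon)\big)\Delta+2\varepsilon .$$
The bracket in (3) is therefore at most $\Gamma(D_t+\varepsilon)$, where
$$\Gamma=C'\Big(1+\frac{H_2+\log(1/\varepsilon)}{\log2M}\Big)$$
and $C'\ge1$ is universal. With $r=\lceil2\Gamma\rceil$, we get $D_{t+r}\le215\varepsilon+D_t/2$. After $\lceil\log_2(1/\varepsilon)\rceil$ such blocks, $D_R\le431\varepsilon$. This proves (b).

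**Part (c).** Apply Lemma 2(iii) given $\mathcal F_R$. It gives a linear functional $\lambda$ such that $Z^*=Z(m_R)e^\lambda$ satisfies $\mathbb E\rho(Z^*,Z)\le57D_R$.

After further observations on a set $X$, the variable $\lambda$ is Gaussian. Its standard deviation $\sigma_X$ does not depend on the new values and is nonincreasing in $X$. By (F3), the smallest conditional expected $\rho$-error in estimating $Z^*$ is $w(\sigma_X)$, where
$$w(\sigma)=\mathbb E\tanh(\sigma|N|/2),\qquad N\sim\mathcal N(0,1).$$
It is attained by substituting the conditional mean of $\lambda$. For the last batch $U$, this estimate is $\tilde Z$.

Given $\mathcal F_R$, the set $U$ contains a set with the same law as $X_{\mathcal A}(g)$. Hence
$$\mathbb E\rho(\tilde Z,Z^*)=\mathbb Ew(\sigma_U)\le\mathbb Ew(\sigma_{X_{\mathcal A}(g)})\le\mathbb E\rho(\hat Z_{\mathcal A},Z^*).$$
Two applications of the triangle inequality give
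$$\mathbb E\rho(\tilde Z,Z)\le\mathbb E\rho(\hat Z_{\mathcal A},Z)+114D_R .\qquad∎$$

### A.4 Proof of Theorem 2

**The model.** Put
$$k=\lceil32R\log_2(2MR)\rceil,\qquad\delta=\min\{1/2,\;H_0/(4k)\}.$$
Let $\mathcal X=\{\pm1\}^k\cup\{o\}$. The prior gives mass $\frac12$ to $o$ and spreads the rest uniformly over the other points, which we call leaves.

Take independent standard normals $\zeta$ and $\xi_w$, where $w$ ranges over sign strings of length less than $k$. Choose $z$ with $\mathbb P(\zeta<z)=\delta$. For a large parameter $\sigma$, define
$$g(x)=\sum_{j=1}^k\sigma^{k+1-j}\,x_j\,\xi_{x_1\cdots x_{j-1}},\qquad g(o)=\sigma^{k+1}(\zeta-z).$$
Define the leaf $x^*$ recursively by $x_j^*=\operatorname{sign}\xi_{x_1^*\cdots x_{j-1}^*}$.

As $\sigma\to\infty$, the posterior converges almost surely to the point mass at $x^*$ on $\{\zeta<z\}$, and to the point mass at $o$ otherwise. By bounded convergence,
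$$H\to(1+\delta k)\log2<H_0 .$$

**The sequential algorithm.** Start from the empty prefix. Given a prefix $w$, query one leaf extending $(w,+1)$ and one extending $(w,-1)$, and keep the sign with the larger value. After $k$ steps, query $o$. The budget is $n=2k+1$. Return the estimate $\hat Z\hat p$ that equals $\ell$ at the queried points and zero elsewhere.

Almost surely, this algorithm queries $x^*$ for all sufficiently large $\sigma$. Its risk therefore tends to zero.

**Batch algorithms.** Put $q=Mn$. We give the batch algorithm extra information: it knows $\zeta$, and querying a leaf reveals $\xi_w$ for every proper prefix $w$ of that leaf. Let $N_t$ be the number of proper prefixes of $x^*$ revealed after $t$ batches.

Suppose $N_t<k$. Then the first $N_t$ signs of $x^*$ are known, and no variable at or below that prefix has been revealed. So the remaining signs are conditionally independent and uniform.

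The probability that some point of the next batch agrees with $x^*$ in its first $N_t+j$ signs is at most $q2^{-j}$. Hence
$$\mathbb E[N_{t+1}-N_t\mid\zeta]\le1+\sum_{j\ge1}\min\{1,q2^{-j}\}\le\log_2q+3 .$$
With $a=\log_2(2MR)\ge1$, we have $n\le67Ra$, and so $\log_2q+3\le11a$. It follows that $\mathbb E[N_R\mid\zeta]\le k/2$. By Markov's inequality, the event $E=\{\zeta<z,\ N_R<k\}$ has probability at least $\delta/2$.

Let $P$ and $\hat P$ be the true and estimated posterior mass functions. On $E$, the last sign of $x^*$ is uniform given the history, so the conditional mean of $\hat P(x^*)$ is at most $\frac12$. Also,
$$\mathcal L\ge h^2(\hat P,P)\ge1-\sqrt{\hat P(x^*)}-\sqrt{1-P(x^*)} .$$
The risk is therefore at least
$$\frac\delta2\Big(1-\frac1{\sqrt2}\Big)-\mathbb E\Big[\mathbf 1_{\{\zeta<z\}}\sqrt{1-P(x^*)}\Big].$$
The last term does not depend on the algorithm and tends to zero as $\sigma\to\infty$. For large $\sigma$, the risk is at least $\delta/7$, which proves the theorem. ∎

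### A.5 Proof of Theorem 3

**Part (a).** Assume $\bar H<\infty$. Given $g$, let $\omega=(\theta,j,\eta)$ have density
$$\varphi_j(g(\theta))\,e^{-\eta Z(g)}$$
with respect to the product of $\pi$, counting measure and Lebesgue measure on $(0,\infty)$. This is a log-concave readout, because each $\varphi_j$ is continuous and log-concave, and $Z$ is convex and lower semicontinuous. The same condition on the link is known to make point-process likelihoods log-concave [18].

Given $g$, the variable $\theta$ has density $p_g$, and $\eta$ is exponential with rate $Z$ and independent of $(\theta,j)$. We have $I(\theta,j;g)\le H+\log J$.

The logarithm of a standard exponential variable has variance below 2 and differential entropy above that of a standard normal. The Gaussian maximum-entropy bound for $\log\eta$ thus gives
$$I(\eta;g)\le\tfrac12\log(2+\operatorname{Var}\log Z).$$
By conditional independence, $I(\omega;g)\le\bar H$. Hence there is $t<R$ such that batch $t+1$ carries at most $\bar H/R$ nats about $\omega$ in expectation.

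Let $q$ be the conditional density given $g$ of $\theta$ or of $\eta$, according to the target. Put $q_1=\mathbb E[q\mid\mathcal F_t]$ and $q_2=\mathbb E[q\mid\mathcal F_t,T]$. Marginalisation does not increase the Hellinger distance. So Theorem 4(b), applied given $\mathcal F_t$, and (2) yield
$$\mathbb Eh^2(q_2,q_1)\le30\bar H/R,\qquad\mathbb Eh^2(q,q_2)\le2e_{\mathcal A}^2 .$$

Given $\mathcal F_R$, the processes $g$ and $g'$ are independent and identically distributed. Therefore
$$e_R^2=V(\mathcal F_R)\le V(\mathcal F_t)\le2\,\mathbb Eh^2(q,q_1).$$
The triangle inequality completes the proof.

**Part (b).** Regard covariances as operators on $L^2(\pi)$. For a GP with mean $\mu$ and covariance $\Sigma$,
$$\operatorname{Var}Z=\langle\mu,\Sigma\mu\rangle+\tfrac12\|\Sigma\|_{\mathrm{HS}}^2 .$$
Let $r^2=\mathbb E(\hat Z_{\mathcal A}-Z)^2$. Apply this formula given $T$. Since the first batch has the same law as $X_{\mathcal A}(g)$,
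$$\tfrac12\mathbb E\|C_1\|_{\mathrm{HS}}^2=\tfrac12\mathbb E\|C_{X_{\mathcal A}(g)}\|_{\mathrm{HS}}^2\le r^2 .$$

Now write
$$Z=\mathbb E[Z\mid\mathcal F_1]+\lambda+Q,\qquad\lambda=\langle m_1,g-m_1\rangle .$$
The centred quadratic term satisfies $\mathbb EQ^2=\frac12\mathbb E\|C_1\|_{\mathrm{HS}}^2\le r^2$. So $\hat Z_{\mathcal A}-\mathbb E[Z\mid\mathcal F_1]$ estimates $\lambda$ with root mean squared error at most $2r$.

Given $\mathcal F_1$, the remaining variance of $\lambda$ depends only on where the further observations are made. The second batch has the same conditional law as $X_{\mathcal A}(g)$. Hence
$$\mathbb E\operatorname{Var}[\lambda\mid\mathcal F_2]=\mathbb E\operatorname{Var}[\lambda\mid\mathcal F_1,T]\le4r^2 .$$
Thus $\mathbb E[Z\mid\mathcal F_1]+\mathbb E[\lambda\mid\mathcal F_2]$ estimates $Z$ with root mean squared error at most $3r$. The posterior mean $\mathbb E[Z\mid\mathcal F_2]$ does at least as well. ∎
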